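# Decentralized Personalized Federated Learning under Adversarial Delays and Outages: Lower Bounds and an Accelerated Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized federated learning with a graph penalty when an adversary delays or interrupts communication. The known optimal methods need every link to work in every round. If they are made to wait, their complexity is multiplied by the largest delay. We give a deterministic accelerated method in which this factor is replaced by a root-mean-square delay, averaged over the links of each device and over the network. The largest delay enters only additively. The method covers every penalty weight, sends one vector per message, keeps the $O(\sqrt{L/\mu}\log\frac1\varepsilon)$ gradient count, and does not know in advance which links will be late. We also prove lower bounds. When the devices have arbitrary speeds and the penalty is no stiffer than the losses, the upper and lower bounds agree on every weighted graph, up to constants and the additive term.

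**Keywords:** Federated Learning, Decentralized Optimization, Delays, Lower and Upper Bounds, Accelerated Algorithms

## 1 Introduction

In federated learning, $n$ devices train models on data that stay where they were collected. Device $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. One shared model may fit some devices badly, while purely local models use too little data. Personalized federated learning lets each device keep its own model $x_i$ and charges for disagreement [9]. Without a server it is natural to charge only for disagreement between neighbors, which leads to the problem of Sadiev et al. [17]:

$$\min_{x\in\mathbb R^{nd}}\ F(x)=f(x)+\frac\lambda2\langle x,Wx\rangle,\qquad f(x)=\sum_{i=1}^n f_i(x_i). \tag{1}$$

Here $W$ is a gossip matrix. Small $\lambda>0$ gives nearly independent training, and $\lambda\to\infty$ gives consensus optimization.

Let $\lambda_{\max}$ and $\lambda^+_{\min}$ be the largest and the smallest positive eigenvalues of $W$, and let $\chi$ be their ratio. For $L$-smooth and $\mu$-strongly convex losses, put

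$$\lambda_*=\min\Big\{\lambda,\frac{L}{\lambda^+_{\min}}\Big\},\qquad \Lambda=\sqrt{\frac{\lambda_*\lambda_{\max}}{\mu}}=\min\Big\{\sqrt{\tfrac{\lambda\lambda_{\max}}{\mu}},\sqrt{\tfrac{L\chi}{\mu}}\Big\}.$$

The main theorem of [17] solves (1) with $O(\Lambda\log\frac1\varepsilon\log\frac1\delta)$ rounds and $O(\sqrt{L/\mu}\log\frac1\varepsilon\log\frac1\delta)$ gradients per device, where $\delta$ is an inner accuracy proportional to $\varepsilon$. The factor $\log\frac1\delta$ can now be removed by applying the method of Kovalev and Borodich [10] to the saddle-point form of (1).

Both results assume that all messages arrive on time. In [17], link failures are examined experimentally, and delays are left as an open question. A synchronous method can always be run by waiting for the slowest link [2]. If information can be $\tau$ rounds old, this costs $O(\tau\Lambda\log\frac1\varepsilon)$ rounds. We know of no better guarantee for (1) under an adversarial schedule.

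Several lines of work address related questions. Accelerated methods that compensate for stale gradients pay for the largest delay [8]. For consensus problems, Even, Hendrikx and Massoulié [7] obtain rates that depend on individual link delays, without acceleration. Accelerated asynchronous gossip [6, 13] assumes independent Poisson activations and instantaneous transmission. Tyurin [19] treats fixed heterogeneous bandwidths. On general time-varying graphs, acceleration in $\chi$ is impossible [11]. The closest work is that of Zhang and Jaillet [20]. They update dual blocks with different periods, fixed in advance, and obtain sublinear rates for nonsmooth problems in terms of an average period. Our method allows the waiting times to change without notice.

### 1.1 Preliminaries

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex.

We write $x^*$ for the solution of (1), and $\Delta_f=f(0)-\min f$. For $A\succeq0$ we use $\langle u,v\rangle_A=\langle u,Av\rangle$ and the corresponding seminorm $\|\cdot\|_A$. We have

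$$\tfrac\mu2\|x^*\|^2\le\Delta_f\le\tfrac{(L+\lambda\lambda_{\max})^2}{2\mu}\|x^*\|^2 .$$

Measuring the squared error against $\Delta_f/\mu$ or against $\|x^*\|^2$ therefore changes $\varepsilon$ only by a fixed factor.

### 1.2 Communication

The devices are the vertices of a connected graph, and $W=\hat W\otimes I_d$. The matrix $\hat W$ is symmetric and positive semidefinite, its kernel is spanned by $\mathbf 1$, and its off-diagonal entries vanish outside the edges.

To describe which parts of the network can be late separately, write

$$\hat W=\sum_e\hat W_e,\qquad \hat W_e\succeq0,\qquad w_e=\lambda_{\max}(\hat W_e)>0 .$$

Each *channel* $e$ involves a set of devices, and $\hat W_e$ is supported on these devices and the edges between them. Two cases matter most.

* Any gossip matrix can be treated as one channel, with $w_e=\lambda_{\max}$.
* For a Laplacian with edge weights $w_{ij}$, each link can be its own channel, with $w_e=2w_{ij}$.

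**Definition 1 (Schedule).** A schedule gives each channel $e$ sampling times $1\le s_1<s_2<\cdots$ and, for each $i\in e$, delivery times $t^i_k$ with $s_k\le t^i_k\le s_{k+1}$. At the end of round $s_k$, every device of $e$ hands the channel one vector in $\mathbb R^d$. At the end of round $t_k^i$, device $i$ receives the vectors of its neighbors in $e$. Devices learn of these events only when they occur.

The model of [17] is $s_k=t^i_k=k$. A dropped link or device produces a gap between sampling times, and a delay produces $t^i_k>s_k$. The schedule may depend on the losses and on the iterates.

With $s_0=t_0^i=0$, the *staleness* of channel $e$ at device $i$ in round $t$ is

$$\tau_{e,i}(t)=t-\max\{s_k:\ t_k^i<t\}.$$

Let $\tau<\infty$ be its largest value. Define

$$D_i^2=\max_t\sum_{e\ni i}w_e\,\tau_{e,i}(t)^2,\qquad \mathcal T^2=\max_{z\in\mathbb R^n\setminus\{0\}}\frac{\lambda_*\sum_iD_i^2z_i^2}{\mu\|z\|^2+\lambda_*\,z^\top\hat Wz}. \tag{2}$$

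The maximum over time is outside the sum over channels. Thus every link may be very late at some point while $D_i$ stays small. The term $z^\top\hat Wz$ averages the $D_i^2$ over nearby devices. For one synchronous channel, $\tau=1$ and $\mathcal T=\Lambda$.

## 2 Contributions

* *An algorithm for arbitrary schedules.* Theorem 2 solves (1) with $O((\mathcal T+\tau)\log\frac1\varepsilon)$ rounds and $O(\sqrt{L/\mu}\log\frac1\varepsilon)$ gradients per device. Its synchronous case contains the main theorem of [17] and its log-free version. With delays it can be polynomially faster than waiting (Table 1).

* *Lower bounds.* Theorem 1 shows that $\mathcal T$ is the right quantity. For $\lambda\lambda_{\max}\le L$, the bounds match up to the additive $\tau$ on every weighted graph with arbitrary device speeds, and on every tree with arbitrary link delays. For device speeds and bounded $\chi$, they match in this sense for all $\lambda$. On paths with equal delays they match whenever $\lambda\lambda^+_{\min}\ge\mu$.

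* *A way to correct for late information.* While a message is outstanding, the device attaches a weight to the running mean of its iterates. The weight grows as the square of the waiting time. We show that this growth costs nothing in the analysis, and that it pays for the correction when the message arrives (Lemma 1).

| Schedule | Waiting | Theorem 2 |
|---|---|---|
| Arbitrary | $\tau\Lambda$ | $\mathcal T+\tau$ |
| A changing fraction $\alpha$ of each device's link weight is late | $\tau\Lambda$ | $(1+\tau\sqrt\alpha)\Lambda+\tau$ |
| A fraction $\alpha$ of the devices have late links | $\tau\Lambda$ | $(1+\tau\sqrt\alpha)\Lambda+\tau\sqrt\chi$ |
| Cycle with $n\ge\Lambda$ and one unreliable link | $\tau\Lambda$ | $\Lambda+\tau\sqrt\Lambda$ |

*Table 1. Communication rounds for $\Lambda\ge1$, omitting constants and $\log\frac1\varepsilon$. The last three rows are derived in Section 5.*

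## 3 Lower Bounds

We use the span model of [17, 18], adapted to schedules.

**Assumption 2.** Each device has a memory, which is a subspace of $\mathbb R^d$ and is initially $\{0\}$. Within a round, the device may add any number of gradients $\nabla f_i(y)$ at points $y$ of its memory. A message may contain the sender's whole memory. Each device outputs a point of its memory.

In this section $\hat W$ is a weighted Laplacian and each link is a channel. Link $\{i,j\}$ has *delay* $h_{ij}\in\{1,2,\dots\}$ if $s_k=(k-1)h_{ij}+1$ and $t_k^i=t_k^j=kh_{ij}$. Put

$$\omega=\min\{\lambda,L/\lambda_{\max}\}/\lambda_* .$$

Then $1/\chi\le\omega\le1$, and $\omega=1$ when $\lambda\lambda_{\max}\le L$.

**Theorem 1.** *Let $L\ge2\mu$, and let $\varepsilon$ be below an absolute constant. In each case below there are a dimension $d$ and quadratic losses satisfying Assumption 1 on which every algorithm satisfying Assumption 2 needs the stated number of rounds to reach $\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$.*

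*(a) The graph is arbitrary, $h_{ij}=\max\{h_i,h_j\}$ for arbitrary positive integers $h_i$, and $\sqrt\omega\,\mathcal T\ge20\tau$. The bound is $\Omega(\sqrt\omega\,\mathcal T\log\frac1\varepsilon)$.*

*(b) The graph is a tree, the delays are arbitrary, $\lambda\lambda_{\max}\le L$, and $\mathcal T\ge20\tau$. The bound is $\Omega(\mathcal T\log\frac1\varepsilon)$.*

*(c) The graph is a path with unit weights and equal delays, and $\lambda\lambda_{\min}^+\ge\mu$. The bound is $\Omega((\mathcal T+\tau)\log\frac1\varepsilon)$.*

The proof is in Appendix A. The bounds hold even if the algorithm knows the schedule and relays information around slow links.

## 4 Algorithms

Section 4.1 describes the method and Section 4.2 analyzes it. Several ingredients are standard. With synchronous communication, the network update is the extrapolated primal–dual step of Chambolle and Pock [4]. Scaling the extrapolation by the time between updates has precedents in [3, 20]. Gradients are handled by Nesterov's acceleration [14] in sliding form [12]. The growing regularization around the starting point is as in dual averaging [15], and large $\lambda$ is handled by the method of multipliers [16]. The new ingredient is the term (6).

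### 4.1 Accelerated Algorithm with Late Corrections

Let $H\ge2$ be an absolute integer constant, to be fixed in the proof. Put

$$\lambda'=\min\{\lambda,HL/\lambda^+_{\min}\},\qquad A_e=\lambda'\hat W_e\otimes I_d,\qquad A=\sum_eA_e,\qquad M=\mu I+A .$$

Let $T$ and $N$ be the smallest powers of two with $T\ge\sqrt H\,\mathcal T+\tau$ and $N\ge\sqrt{L/\mu}$. Upper bounds may be used in place of $\mathcal T$ and $\tau$. The number $T$ is the only prior information about the schedule that the method uses. Since $\lambda_*\le\lambda'\le H\lambda_*$, definition (2) gives

$$\lambda'\sum_iD_i^2\|z_i\|^2\le T^2\|z\|_M^2\qquad\text{for all }z\in\mathbb R^{nd}. \tag{3}$$

The method runs in epochs. An epoch starts from vectors $x^0,u^0,p\in\mathbb R^{nd}$, of which device $i$ stores the $i$-th blocks. Its main phase has $R=HT$ rounds. We number them $t=1,\dots,R$ and write $x(t)$ for the iterate of round $t$. The sampling times of each channel are renumbered from the start of this phase, with $s_0=0$. Messages sampled in one phase and delivered in another are discarded.

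**Channel variables.** For channel $e$, let $\ell_k=s_k-s_{k-1}$ and

$$\varphi_{e,0}=\varphi_0=x^0+p,\qquad \varphi_{e,k}=\frac{T\varphi_{e,k-1}+\sum_{s_{k-1}<t\le s_k}(x(t)+p)}{T+\ell_k}. \tag{4}$$

At time $s_k$, each device hands in its block of the sum in (4). At time $t_k^i$, device $i$ can then compute $(A_e\varphi_{e,k})_i$ from $(A_e\varphi_{e,k-1})_i$.

**Windows.** For $i\in e$ and $k\ge1$, call the set of rounds $I=(s_{k-1},t_k^i]$ a *window* of device $i$. Each window keeps its label $(e,i,k)$. Its correction is

$$\Delta_I=\big(A_e(\varphi_{e,k}-\varphi_{e,k-1})\big)_i ,$$

which becomes known when $I$ ends. In formulas for device $i$, sums over $I$ range over the windows of that device. In round $t$ the device uses

$$G_i(t)=(A\varphi_0)_i+\sum_{I:\ \max I<t}\Delta_I+\sum_{I:\ \max I=t-1}|I|\,\Delta_I . \tag{5}$$

The first two terms give the latest known channel values. The last term makes up for the rounds in which a correction was missing.

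For $t\in I$, let $r=t-s_{k-1}$ be the age of the window. Define its mass and its running mean by

$$m_I(t)=\frac{4\lambda'w_e\,r^2}{T},\qquad X_I(t)=\frac1r\sum_{s_{k-1}<t'\le t}x_i(t').$$

Let $\beta_i(t)=\max_{t'\le t}\sum_{I\ni t'}m_I(t')$, and put

$$Q_i(t)=\beta_i(t)\big(x_i(t)-x_i^0\big)+\sum_{I\ni t}m_I(t)\big(X_I(t)-x_i(t)\big), \tag{6}$$

with $\beta_i(0)=0$ and $Q_i(0)=0$. Given the past, (6) is an affine function $Q_{i,t}(\cdot)$ of $x_i(t)$. The device knows this function at the start of round $t$. Its slope is the scalar $\beta_i(t)-\sum_{I\ni t}m_I(t)(1-1/r)$, which is nonnegative.

Write $\tilde f=f-\frac\mu2\|\cdot\|^2$.

> **Algorithm 1.** Set $x^0=u^0=p=0$. Repeat the following epoch $\lceil\log_2(3/\varepsilon)\rceil$ times, and output $x^0$.
>
> 1. *Initial exchange.* For $T$ rounds, device $i$ hands in $x_i^0+p_i$ at every sampling time.
>
> 2. *Main phase.* Make $H\max\{T,N\}$ local steps. Divide them evenly into $R$ consecutive rounds, and also into $HN$ consecutive gradient blocks. Let $x(t)$ be the mean of the steps in round $t$. Let $z^j$ be their mean in block $j$, with $z^0=x^0$. Communicate according to (4).
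>    * At the start of block $j$, compute $g^j=\nabla\tilde f\big((1-\frac1N)u^{j-1}+\frac1Nz^{j-1}\big)$.
>    * A step of device $i$ in round $t$ and block $j$ is the solution $x$ of
>    $$\mu x+g_i^j+\mu N(x-z_i^{j-1})+Q_{i,t}(x)-Q_i(t-1)+G_i(t)=0. \tag{7}$$
>    * At the end of block $j$, set $u^j=(1-\frac1N)u^{j-1}+\frac1Nz^j$.
>
> 3. *Restart.* Let $\bar x$ be the mean of all steps, and let $\bar u$ be the mean of $u^0,\dots,u^{HN-1}$. Set $x^0\leftarrow\bar x$, $u^0\leftarrow\bar u$ and $p\leftarrow(1-\lambda'/\lambda)(p+\bar x)$.

Since $T\ge\tau$, every device knows $(A_e\varphi_0)_i$ after the initial exchange. Equation (7) is solved by dividing by a positive scalar.

### 4.2 Convergence Analysis

The following is the main result.

**Theorem 2.** *Let Assumption 1 hold, and let $\lambda>0$ and $0<\varepsilon\le\frac12$. For every gossip matrix, every decomposition into channels and every schedule, the output $\hat x$ of Algorithm 1 satisfies $\mu\|\hat x-x^*\|^2\le\varepsilon\Delta_f$. The numbers of communication rounds and of gradient computations per device are*

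$$N^{\rm comm}=O\Big((\mathcal T+\tau)\log\frac1\varepsilon\Big),\qquad N^{\rm loc}=O\Big(\sqrt{\frac L\mu}\,\log\frac1\varepsilon\Big),$$

*with absolute constants.*

We first prove three lemmas about one epoch. Define

$$p^*=(\lambda/\lambda'-1)x^*,\qquad \varphi^*=x^*+p^*,\qquad g^*=\nabla\tilde f(x^*),\qquad \pi=p-p^*,\qquad \hat\varphi=\varphi-\varphi^* .$$

The optimality condition for (1) is

$$\mu x^*+g^*+A\varphi^*=0 . \tag{8}$$

Because $t_k^i\le s_{k+1}$, a round belongs to at most two windows with the same $e$ and $i$. The age of each is at most $\tau_{e,i}(t)$. Hence $\beta_i(R)\le8\lambda'D_i^2/T$, and (3) gives

$$\sum_i\beta_i(R)\|z_i\|^2\le8T\|z\|_M^2 . \tag{9}$$

Let $\nu_{i,t}$ be the nonnegative measure on $\mathbb R^d$ that has

* mass $\beta_i(R)-\beta_i(t)$ at $x_i^0$;
* mass $m_I(t)$ at $X_I(t)$, for each window $I\ni t$;
* mass $\beta_i(t)-\sum_{I\ni t}m_I(t)$ at $x_i(t)$.

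Its total mass $\beta_i(R)$ does not depend on $t$, and $Q_i(t)=\int(v-x_i^0)\,d\nu_{i,t}(v)$. Put

$$J_i(t)=\tfrac12\int\|v-x_i^*\|^2\,d\nu_{i,t}(v),\qquad J(t)=\sum_iJ_i(t).$$

**Lemma 1.** *For every device $i$ and round $t$,*

$$\langle Q_i(t)-Q_i(t-1),x_i(t)-x_i^*\rangle\ge J_i(t)-J_i(t-1)+\frac12\sum_{I:\ \max I=t-1}m_I(t-1)\|X_I(t-1)-x_i(t)\|^2 .$$

*Proof.* Let $a=x_i(t)$ and expand $\|v-x_i^*\|^2$ around $a$. The measures $\nu_{i,t-1}$ and $\nu_{i,t}$ have the same total mass, so the left side equals

$$J_i(t)-J_i(t-1)+\frac12\int\|v-a\|^2\,d(\nu_{i,t-1}-\nu_{i,t})(v).$$

In this integral, the mass at $x_i^0$ contributes a nonnegative amount, since it does not increase. So does the mass at $x_i(t-1)$. The mass at $x_i(t)$ contributes zero, and so does each window that starts in round $t$.

For a window containing both $t-1$ and $t$,

$$m_I(t)\|X_I(t)-a\|^2=\frac{4\lambda'w_e}{T}\Big\|\sum_{s_{k-1}<t'\le t}(x_i(t')-a)\Big\|^2=m_I(t-1)\|X_I(t-1)-a\|^2,$$

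because the summand with $t'=t$ is zero. These windows therefore cancel. The windows that ended in round $t-1$ give the stated sum. ∎

For the analysis, let $K=K(e)$ be the first index with $s_K\ge R$, and replace $s_K$ by $R$ in (4). Cut all windows off at $R$. Neither change affects the iterates. Write $m_I$ and $X_I$ for the values in the last round of $I$. Define

$$\delta_{e,k}=\varphi_{e,k}-\varphi_{e,k-1},\qquad \Gamma=\frac T4\sum_e\sum_{k=1}^{K}\|\delta_{e,k}\|_{A_e}^2,\qquad \psi_e=\frac1R\sum_{k=1}^K\ell_k\hat\varphi_{e,k}.$$

We have $|I|^2/m_I=T/(4\lambda'w_e)$ and $\|A_e\delta\|^2\le\lambda'w_e\|\delta\|^2_{A_e}$. Summing over the windows of all devices gives

$$\sum_I\frac{|I|^2\|\Delta_I\|^2}{m_I}\le\Gamma . \tag{10}$$

**Lemma 2.** *The sum $\sum_{t=1}^R\langle Q(t)-Q(t-1)+G(t)-A\varphi^*,\,x(t)-x^*\rangle$ is at least*

$$\frac{J(R)}2-J(0)+\Gamma+\frac T2\Big(\sum_e\|\hat\varphi_{e,K}\|_{A_e}^2-\|\hat\varphi_0\|_A^2\Big)+\frac R2\Big(\sum_e\|\psi_e\|_{A_e}^2-\|\pi\|_A^2\Big).$$

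*Proof.* Let $\tilde G(t)=\sum_eA_e\varphi_{e,k}$, where for each channel $k$ is determined by $s_{k-1}<t\le s_k$. This vector depends on future iterates and is used only in the proof. By (5),

$$G_i(t)=\tilde G_i(t)-\sum_{I\ni t}\Delta_I+\sum_{I:\ \max I=t-1}|I|\Delta_I . \tag{11}$$

Substitute (11), apply Lemma 1, and collect the terms of each window. A window ending in round $t-1<R$ contributes

$$|I|\langle\Delta_I,x_i(t)-X_I\rangle+\frac{m_I}2\|x_i(t)-X_I\|^2\ge-\frac{|I|^2\|\Delta_I\|^2}{2m_I}.$$

A window containing $R$ contributes

$$-|I|\langle\Delta_I,X_I-x_i^*\rangle\ge-\frac{m_I}4\|X_I-x_i^*\|^2-\frac{|I|^2\|\Delta_I\|^2}{m_I}.$$

The terms $\frac{m_I}4\|X_I-x_i^*\|^2$ add up to at most $J(R)/2$. By (10), the sum in the lemma is therefore at least

$$\frac{J(R)}2-J(0)-\Gamma+\sum_{t=1}^R\langle\tilde G(t)-A\varphi^*,x(t)-x^*\rangle .$$

Rearranging (4) gives

$$\sum_{s_{k-1}<t\le s_k}(x(t)-x^*)=T\delta_{e,k}+\ell_k(\hat\varphi_{e,k}-\pi). \tag{12}$$

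So the pair $(e,k)$ contributes $\langle\hat\varphi_{e,k},T\delta_{e,k}+\ell_k(\hat\varphi_{e,k}-\pi)\rangle_{A_e}$ to the sum involving $\tilde G$. This is at least

$$\frac T2\Big(\|\hat\varphi_{e,k}\|_{A_e}^2-\|\hat\varphi_{e,k-1}\|_{A_e}^2+\|\delta_{e,k}\|_{A_e}^2\Big)+\frac{\ell_k}2\Big(\|\hat\varphi_{e,k}\|_{A_e}^2-\|\pi\|_{A_e}^2\Big).$$

Sum over $e$ and $k$. The terms with $\delta_{e,k}$ give $2\Gamma$, and Jensen's inequality gives the terms with $\psi_e$. ∎

Let $B(u)=\tilde f(u)-\tilde f(x^*)-\langle g^*,u-x^*\rangle$. This function is convex and $L$-smooth, with minimum $0$ at $x^*$. Let $\bar g$ be the mean of the $g^j$.

**Lemma 3.** *The mean over all steps $x$ of $\langle g^j-g^*+\mu N(x-z^{j-1}),\,x-x^*\rangle$ is at least*

$$B(\bar u)+\frac{\|\bar g-g^*\|^2}{2L}-\frac{B(u^0)}H+\frac{\mu}{2H}\Big(\|z^{HN}-x^*\|^2-\|x^0-x^*\|^2\Big).$$

*Proof.* Let $v$ be the point at which $g^j$ is computed, so that $\nabla B(v)=g^j-g^*$. Smoothness gives

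$$B(u^j)\le B(v)+\langle\nabla B(v),u^j-v\rangle+\frac L{2N^2}\|z^j-z^{j-1}\|^2 .$$

Split $u^j-v=(1-\frac1N)(u^{j-1}-v)+\frac1N(x^*-v)+\frac1N(z^j-x^*)$. For the first part use convexity. For the second use the standard inequality $B(v)+\langle\nabla B(v),x^*-v\rangle\le-\|\nabla B(v)\|^2/(2L)$. This yields

$$\langle g^j-g^*,z^j-x^*\rangle\ge N\big(B(u^j)-B(u^{j-1})\big)+B(u^{j-1})+\frac{\|g^j-g^*\|^2}{2L}-\frac L{2N}\|z^j-z^{j-1}\|^2 .$$

By Jensen's inequality, the mean of $\mu N\langle x-z^{j-1},x-x^*\rangle$ over block $j$ is at least

$$\frac{\mu N}2\Big(\|z^j-x^*\|^2-\|z^{j-1}-x^*\|^2+\|z^j-z^{j-1}\|^2\Big).$$

Add the two bounds and use $\mu N\ge L/N$. Then average over the $HN$ blocks and apply Jensen's inequality again. ∎

*Proof of Theorem 2.* We show that each epoch halves

$$E=\|p-p^*\|_A^2+\frac5H\Big(B(u^0)+\|x^0-x^*\|_M^2\Big).$$

Until $H$ is fixed, the constants in $O(\cdot)$ are absolute and do not depend on $H$.

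Subtract (8) from (7), take the inner product with $x-x^*$, and average over all steps. Since $Q_{i,t}$ has nonnegative slope, the part containing $Q$ and $G$ is convex in the step $x$. Replacing the steps of round $t$ by their mean $x(t)$ can only decrease this part, so Lemma 2 applies to it. Lemma 3 applies to the gradient part.

By (9), $J(0)\le4T\|x^0-x^*\|_M^2$. Also $\frac12\|\hat\varphi_0\|_A^2\le\|x^0-x^*\|_A^2+\|\pi\|_A^2$. The negative terms from the two lemmas therefore total at most $E$, and we obtain

$$\begin{aligned}&\mu\|\bar x-x^*\|^2+B(\bar u)+\frac{\|\bar g-g^*\|^2}{2L}+\frac12\sum_e\|\psi_e\|_{A_e}^2\\&\qquad+\frac1{2H}\Big(\mu\|z^{HN}-x^*\|^2+\sum_e\|\hat\varphi_{e,K}\|_{A_e}^2\Big)+\frac{J(R)/2+\Gamma}R\le E .\end{aligned}\tag{13}$$

Put $\xi=\bar x-x^*+\pi$. Summing (12) over $k$ gives $\xi-\psi_e=(\hat\varphi_{e,K}-\hat\varphi_0)/H$ for every channel. By (13) and $\|\hat\varphi_0\|_A^2=O(HE)$,

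$$\sum_e\|\xi-\psi_e\|_{A_e}^2=O(E/H). \tag{14}$$

Hence $\|\xi\|_A^2=O(E)$. Since $\|\pi\|_A^2\le E$, inequality (13) now gives

$$B(\bar u)+\|\bar x-x^*\|_M^2=O(E). \tag{15}$$

The next multiplier $p^+$ satisfies $p^+-p^*=(1-\lambda'/\lambda)\xi$. We claim that

$$\|p^+-p^*\|_A^2=O(E/H). \tag{16}$$

**Case 1: $\lambda'=\lambda$.** The left side of (16) is zero.

**Case 2: $\lambda'\lambda_{\min}^+=HL$.** Average the difference of (7) and (8) over all steps, and use (11). This gives

$$\sum_eA_e\psi_e+y+y'=0, \tag{17}$$

where

$$y=\mu(\bar x-x^*)+\bar g-g^*+\frac\mu H(z^{HN}-x^0),\qquad y'_i=\frac1R\Big(Q_i(R)-\sum_{I\ni R}|I|\Delta_I\Big).$$

Let $\zeta$ be the projection of $\xi$ onto $(\ker W)^\perp$. Since $0\preceq A_e\preceq A$, we have $A_e\zeta=A_e\xi$ for every $e$. Moreover,

$$\|\zeta\|^2\le\frac{\|\xi\|_A^2}{HL},\qquad \|\zeta\|_M^2\le2\|\xi\|_A^2 .$$

We take the inner product of each term of (17) with $\zeta$. By (14),

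$$\sum_e\langle\psi_e,\zeta\rangle_{A_e}\ge\|\xi\|_A^2-O(\sqrt{E/H})\,\|\xi\|_A .$$

By (13) and the definition of $E$, we have $\|y\|=O(\sqrt{LE})$. Thus $|\langle y,\zeta\rangle|=O(\sqrt{E/H})\|\xi\|_A$.

For $y'$, note that $Q_i(R)=\int(v-x_i^*)\,d(\nu_{i,R}-\nu_{i,0})(v)$. The Cauchy–Schwarz inequality and (10) give

$$|\langle y',\zeta\rangle|\le\frac{\sqrt{2J(R)}+\sqrt{2J(0)}+\sqrt\Gamma}{R}\Big(\sum_i\beta_i(R)\|\zeta_i\|^2\Big)^{1/2}.$$

Each of $J(R)$, $J(0)$ and $\Gamma$ is $O(RE)$. By (9), the right side is $O(\sqrt{E/H})\|\xi\|_A$. Together the three estimates give $\|\xi\|_A=O(\sqrt{E/H})$, which proves (16).

By (15) and (16), the next value of $E$ is at most $CE/H$ for an absolute constant $C$. Fix $H\ge2C$.

It remains to bound the initial value of $E$. We have

$$B(0)+\|x^*\|_M^2\le2\big(F(0)-F(x^*)\big)\le2\Delta_f .$$

In Case 1, $p^*=0$. In Case 2, using $A\varphi^*=-\nabla f(x^*)$ and $f(x^*)\le f(0)$,

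$$\|p^*\|_A^2\le\|\varphi^*\|_A^2\le\frac{\|\nabla f(x^*)\|^2}{HL}\le\frac{2\Delta_f}H .$$

So initially $E\le12\Delta_f/H$. At all times $\mu\|x^0-x^*\|^2\le HE/5$, and therefore $\lceil\log_2(3/\varepsilon)\rceil$ epochs suffice. Each epoch uses $(H+1)T$ rounds and $HN$ gradients per device. ∎

**Remark 1.** Inequality (3) is used separately in each epoch. It is enough that it hold with $D_i$ defined by the maximum over that epoch. The set of slow devices may therefore change from one epoch to the next.

**Remark 2.** The proof also covers consensus optimization, $\lambda=\infty$. Take for $p^*$ any solution of $Ap^*=-\nabla f(x^*)$. Then $p^+-p^*$ differs from $\xi$ by $x^*\in\ker W$, and the estimates are unchanged.

## 5 Examples

We derive the last three rows of Table 1. In each, $\hat W$ is a Laplacian and every link is a channel.

**Changing sets of late links.** Suppose that, in every round and at every device, the links with staleness above $1$ carry at most a fraction $\alpha$ of the incident weight. Then $D_i^2\le2(1+\alpha\tau^2)\lambda_{\max}$, so

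$$\mathcal T\le\Lambda\sqrt{2(1+\alpha\tau^2)}.$$

If $\alpha\le\tau^{-2}$ and $\tau\le\Lambda$, the delays cost only a constant factor. This holds even if every link reaches staleness $\tau$ again and again, in which case a fixed timetable based on worst-case delays would slow all links by $\tau$.

**A few slow devices.** Split $z$ in (2) into its mean and its centered part, and apply the Cauchy–Schwarz inequality. This gives

$$\mathcal T^2\le\frac{\lambda_*}\mu\cdot\frac1n\sum_iD_i^2+\frac{\max_iD_i^2}{\lambda^+_{\min}} .$$

If only a fraction $\alpha$ of the devices have late links, then $\mathcal T^2\le2(1+\alpha\tau^2)\Lambda^2+2\tau^2\chi$. For large $\lambda$, the factor $\sqrt{L/\mu}$ thus multiplies only a network-wide root-mean-square delay.

**One unreliable link on a cycle.** Take unit weights and $n\ge\Lambda\ge1$. Normalize the denominator in (2) to $1$. On a cycle,

$$z_i^2\le\|z\|^2/n+2\|z\|\,(z^\top\hat Wz)^{1/2},$$

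so $\lambda_*z_i^2=O(\Lambda)$ for every $i$. Two devices have $D_i^2=O(\tau^2)$ and the others have $D_i^2=4$. Hence $\mathcal T=O(\Lambda+\tau\sqrt\Lambda)$.

## 6 Conclusion

The accelerated rate for decentralized personalized learning does not require reliable links. Under arbitrary delays and outages, $O((\mathcal T+\tau)\log\frac1\varepsilon)$ rounds suffice, with the same order of local computation as in the synchronous case. Theorem 1 shows that the term $\mathcal T$ is necessary in several broad settings.

Some questions remain. The lower bounds assume span methods and do not cover every schedule. For $\lambda\lambda_{\max}>L$ on a general graph, Theorem 1(a) leaves a gap of at most $\sqrt\chi$, and we have not shown that the additive $\tau$ is always needed. The algorithm also uses a common round counter, and the devices of a channel must know its sampling times when they occur.

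## References

1. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
2. B. Awerbuch. Complexity of network synchronization. J. ACM 32, 1985.
3. A. Chambolle, M. Ehrhardt, P. Richtárik, C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. 28, 2018.
4. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision 40, 2011.
5. J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. 34, 1973.
6. M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.
7. M. Even, H. Hendrikx, L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.
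8. C. Fang, Y. Huang, Z. Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. arXiv:1802.09747.
9. F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.
10. D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.
11. D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.
12. G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl. 82, 2022.
13. A. Nabli, E. Oyallon. DADAO: decoupled accelerated decentralized asynchronous optimization. ICML, 2023.
14. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
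15. Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program. 120, 2009.
16. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1, 1976.
17. A. Sadiev, E. Borodich, A. Beznosikov, D. Dvinskikh, S. Chezhegov, R. Tappenden, M. Takáč, A. Gasnikov. Decentralized personalized federated learning: lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190.
18. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
19. A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
20. J. Zhang, P. Jaillet. Multi-timescale gradient sliding for distributed optimization. arXiv preprint, 2025.

## Appendix A. Proof of Theorem 1

As in [1, 14, 18], we build quadratics whose coordinates can be reached only in a prescribed order. The decay rate of the solution is found by exponential conjugation, in the manner of [5].

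Put $c=(L-\mu)/2$ and $b=(L+\mu)/2$, and define

$$P=c\,(bI+\lambda\hat W)^{-1},\qquad S=bI-\frac{b^2}{c}P=b\lambda\hat W(bI+\lambda\hat W)^{-1}.$$

Expand the inverse in a Neumann series around the diagonal. Since the graph is connected, all entries of $P$ are positive. So $S$ is a Laplacian with weights $s_{ij}=b^2P_{ij}/c>0$. The first-order term of the series gives

$$s_{ij}\ge\frac{b^2\lambda w_{ij}}{(b+\lambda\hat W_{ii})(b+\lambda\hat W_{jj})}. \tag{18}$$

Comparing eigenvalues and using $L/2\le b\le L$, we also get

$$\frac{\omega\lambda_*}3\hat W\preceq S\preceq\lambda_*\hat W,\qquad \lambda^+_{\min}(S)\ge\frac{\lambda_*\lambda^+_{\min}}3 . \tag{19}$$

All sums over $i\ne j$ below are over ordered pairs.

**Lemma 4.** *Let $a\in\{0,\dots,\Phi\}^n$ be nonconstant, with $|a_i-a_j|\le h_{ij}$ on every edge. There is $\theta>0$ with the following two properties.*

*(i) For every entrywise nonnegative $z\in\mathbb R^n$,*

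$$\Sigma(a,z):=\sum_{i\ne j}s_{ij}z_iz_j(a_i-a_j)^2\le\frac6{\theta^2}\big(\mu\|z\|^2+z^\top Sz\big).$$

*(ii) For every $t$ there are quadratic losses satisfying Assumption 1, with $x^*\neq0$, on which the output after $t$ rounds of any algorithm satisfying Assumption 2 obeys*

$$\|\hat x-x^*\|^2\ge\tfrac13e^{-2\theta(t+4\Phi+2)}\|x^*\|^2 .$$

*Proof.* Let $P_\theta$ have entries $P_{ij}e^{\theta(a_i-a_j)}$. Its spectral norm is $c/b<1$ at $\theta=0$ and tends to infinity with $\theta$. Choose $\theta>0$ with $\|P_\theta\|=1$.

(i) By the symmetry of $P$,

$$\|z\|^2\ge z^\top P_\theta z=\sum_{i,j}P_{ij}z_iz_j\cosh\big(\theta(a_i-a_j)\big)\ge z^\top Pz+\frac{c\,\theta^2}{2b^2}\Sigma(a,z).$$

Now use $I-P=\frac\mu bI+\frac c{b^2}S$ and $b/c\le3$.

(ii) Let $m=t+4\Phi+2$ and $d=6m$. Index the coordinates by $(k,+)$ and $(k,-)$ for $0\le k<3m$. At device $i$, give coordinate $(k,\pm)$ the *level* $k\pm a_i$. Define

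$$f_i(x)=\frac\mu2\|x\|^2+\frac c2\sum_{0\le k<3m-2a_i}\big(x^{k,+}-x^{k+2a_i,-}\big)^2-\langle q_i,x\rangle .$$

The coupled pairs are disjoint, so $f_i$ satisfies Assumption 1. The two coordinates of each pair have the same level.

Take unit singular vectors $v^\pm$ with $v^+=P_\theta v^-$ and $v^-=P_\theta^\top v^+$. Set

$$(x_i^*)^{k,\pm}=e^{-\theta(k\pm a_i)}v_i^\pm ,$$

and choose the vectors $q_i$ so that $\nabla F(x^*)=0$. For $2\Phi\le k<3m-2\Phi$, this choice is

$$q_i^{k,\pm}=\big((bI+\lambda\hat W)(x^*)^{k,\pm}\big)_i-c\,e^{-\theta(k\pm a_i)}v_i^\mp ,$$

which is zero by the equations for $v^\pm$. So $q_i$ is supported on levels below $3\Phi$ and levels at least $3m-3\Phi$.

We claim that during round $r$, each memory is supported on levels at most $3\Phi+r$ and levels at least $3m-3\Phi-r$. Gradient computations preserve this property. A message sampled in round $r$ on link $\{i,j\}$ is first usable in round $r+h_{ij}$, and the levels of a coordinate at $i$ and at $j$ differ by at most $h_{ij}$. The claim follows by induction.

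Apply the claim with $r=t+1$. All output coordinates with $m\le k<2m$ are zero at every device. The squared norm of the part of $x^*$ with index $k$ is proportional to $e^{-2\theta k}$. These coordinates therefore carry at least a fraction $e^{-2\theta m}/3$ of $\|x^*\|^2$. ∎

If $\Phi=O(1/\theta)$, part (ii) gives a lower bound of $\Omega(\theta^{-1}\log\frac1\varepsilon)$ rounds for all $\varepsilon$ below an absolute constant. It remains to choose $a$.

Let $h=\max h_{ij}$. Then $\tau=2h-1$ and $D_i^2\le8\sum_jw_{ij}h_{ij}^2$. In cases (a) and (b), let $z$ attain the maximum in (2), with the denominator equal to $1$. We may take $z\ge0$, since passing to absolute values does not increase $z^\top\hat Wz$. By (19), $\mu\|z\|^2+z^\top Sz\le1$, so Lemma 4(i) gives $\theta^{-2}\ge\Sigma(a,z)/6$.

**Case (a).** Use $h_{ij}^2\le h_i^2+h_j^2$, then $z_j^2\le2z_i^2+2(z_i-z_j)^2$:

$$\mathcal T^2\le8\lambda_*\sum_{i\ne j}w_{ij}h_i^2(z_i^2+z_j^2)\le24\lambda_*\sum_ih_i^2\hat W_{ii}z_i^2+32h^2 .$$

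By (19), $\omega\lambda_*\hat W_{ii}\le3\sum_{j\ne i}s_{ij}$. Since $z_i^2\le2z_iz_j+(z_i-z_j)^2$,

$$\sum_{i\ne j}s_{ij}h_i^2z_i^2\le\sum_{i\ne j}s_{ij}(h_i^2+h_j^2)z_iz_j+2h^2 .$$

Choose the $a_i\in\{0,h_i\}$ independently and uniformly. Every outcome satisfies $|a_i-a_j|\le h_{ij}$ on the edges, and $\mathbb E(a_i-a_j)^2\ge(h_i^2+h_j^2)/4$ for $i\ne j$. For some outcome, the sum on the right above is therefore at most $4\Sigma(a,z)$. Combining the estimates,

$$\omega\mathcal T^2\le288\,\Sigma(a,z)+176h^2 .$$

By hypothesis $\omega\mathcal T^2\ge400h^2$. Hence $\Sigma(a,z)=\Omega(\omega\mathcal T^2)$, and in particular $a$ is nonconstant. Thus $1/\theta=\Omega(\sqrt\omega\,\mathcal T)$, and $\Phi=h=O(1/\theta)$.

**Case (b).** Root the tree and give the root the value $0$. Obtain the value of each child by adding $h_{ij}$ if its parent's value is nonpositive, and subtracting $h_{ij}$ otherwise. All values lie in $[-h,h]$. Shifting by $h$ gives $a$ with $\Phi=2h$ and $|a_i-a_j|=h_{ij}$ on every edge.

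Since $\lambda\hat W_{ii}\le L\le2b$, inequality (18) gives $s_{ij}\ge\lambda w_{ij}/9$. Here $\lambda_*=\lambda$, so

$$\mathcal T^2\le8\lambda\sum_{i\ne j}w_{ij}h_{ij}^2\big(2z_iz_j+(z_i-z_j)^2\big)\le144\,\Sigma(a,z)+16h^2 .$$

As $\mathcal T\ge20h$, we get $1/\theta=\Omega(\mathcal T)$ and $\Phi=O(1/\theta)$.

**Case (c).** Take $a_i=h(i-1)$, $\Phi=h(n-1)$ and $z=\mathbf 1$. Then $\Sigma(a,\mathbf 1)=2a^\top Sa$. The centered part of $a$ has squared norm $h^2n(n^2-1)/12$. Lemma 4(i) and (19) give

$$\frac1{\theta^2}\ge\frac{a^\top Sa}{3\mu n}\ge\frac{\lambda_*\lambda_{\min}^+h^2(n^2-1)}{108\mu}.$$

For the path, $\lambda_{\min}^+=4\sin^2\frac{\pi}{2n}\ge4/n^2$. Hence $\theta^{-2}\ge\lambda_*h^2/(36\mu)$. On the other hand, $D_i^2\le16h^2$ gives $\mathcal T^2\le16\lambda_*h^2/\mu$, so $1/\theta\ge\mathcal T/24$.

Finally, $\lambda_*\lambda_{\min}^+\ge\mu$ gives $\theta^{-2}\ge\Phi^2/108$, and $\tau\le2\Phi$. Thus $1/\theta=\Omega(\mathcal T+\tau)$ and $\Phi=O(1/\theta)$. This completes the proof of Theorem 1. ∎
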